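\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Jop}{J^{\mathrm{op}}_m}
\newcommand{\wm}{\omega_{\max}}
\newcommand{\pmin}{p_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Oracle-Free Quantum Krylov Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probe coupled to an infinite-temperature bath records part of the unknown
dynamics in its autocorrelation.
Matsuura, Kawamura, Salfi, and Iso proved that finitely many samples of this
signal determine the operator Krylov Jacobi matrix exactly.
Their proof finds the frequencies from a Hankel pencil, finds the weights from a
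Vandermonde system, and passes to the Jacobi matrix through orthogonal polynomials.
We derive the theorem from one inequality and its equality case.
The spectral weight at any frequency is the least power passed by a filter with
unit gain at that frequency, and this power is a quadratic form in the samples.
The resulting formula needs neither the frequencies nor their number $s$,
and it uses $s+1$ samples in place of $2s$.
We also give a short proof of the accompanying finite-shot theorem.
A binomial filter turns the data into a plane curve with one spoke per frequency,
and the tip of each spoke gives both the frequency and its weight.
This recovers the original explicit bound and, at high precision, lowers its
dependence on the spectral gap from $q^{-3}$ to $q^{-1}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum sensor sees its environment only through a few controllable degrees of
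freedom. The experimenter prepares a probe, lets it evolve together with a bath,
and reads it out. Whatever is learned about the Hamiltonian must come from the
resulting time series.

When a parametric model is available, such series can identify its
couplings~\cite{zhang2014,sone2017}.
Quantum Krylov Learning, introduced by Matsuura, Kawamura, Salfi, and
Iso~\cite{qkl}, assumes no model. Its target is the Jacobi matrix $\Jop$ that the
Lanczos recursion would produce from the probe observable if the commutator
$[H,\cdot\,]$ were available as an oracle.
The main theorem of Ref.~\cite{qkl}, Theorem~3 there, states that $2s$ noiseless
samples taken above the Nyquist rate give $\Jop$ exactly, where $s$ is the number
of frequencies in the signal. Theorem~4 there bounds the number of shots needed
when the samples are estimated.

The usual constructive proofs of exact recovery follow Prony.
They first determine the frequencies, as roots of an annihilating polynomial or
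as eigenvalues of a pencil, and then solve a linear system for the
weights~\cite{qkl,hua1990,abbott2025}.
The Toeplitz version, which goes back to Carath\'eodory and Pisarenko, needs only
$s+1$ samples and has the same two stages~\cite{cara1911,pisarenko1973,josz2019}.

In this paper we remove the first stage.
We compute the weight at an \emph{arbitrary} frequency, so the spectrum is simply
the set where the answer is nonzero.
The quantity that does this is classical. It is the Christoffel function of
approximation theory~\cite{simon2008}, known in signal processing as Capon's
minimum-variance spectrum~\cite{capon1969}.
One term of a non-negative sum bounds it from below, and one explicit polynomial
attains the bound (Theorem~\ref{thm:exact}).
For finite shots we again avoid a second stage, by reading each frequency and its
weight from a single complex number (Theorem~\ref{thm:shots}).
No lemma of Ref.~\cite{qkl} is used. Apart from the diagonalization of $H$, the
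only outside result is Hoeffding's inequality, and only the second theorem needs it.

Sections~\ref{sec:setup} and~\ref{sec:jacobi} fix the measured signal and the
target matrix. Section~\ref{sec:exact} states the exact reconstruction, and
Sec.~\ref{sec:shots} its finite-shot counterpart.
Section~\ref{sec:discussion} compares the arguments with earlier ones, and
Sec.~\ref{sec:conclusion} summarizes.
The two appendices contain the complete proofs.

\section{Setup and Probe Signal}
\label{sec:setup}

A probe of dimension $d_p$ and a bath of dimension $d_b$ evolve under an arbitrary
Hamiltonian $H=H^\dagger$.
Operators carry the inner product $(X|Y)=\tr(X^\dagger Y)/(d_pd_b)$.
The probe observable is $A=\sum_i a_i|i\rangle\langle i|\otimes\id_b$, with real
$a_i$ scaled so that $(A|A)=1$.
A Pauli operator $\sigma^\alpha_p$ on a probe qubit is the case $a_\pm=\pm1$.

With the bath at infinite temperature, preparing the probe in $|i\rangle$ gives the
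state $\rho_i=|i\rangle\langle i|\otimes\id_b/d_b$.
Write $A(t)=e^{iHt}Ae^{-iHt}$. Since $A=d_b\sum_i a_i\rho_i$, the autocorrelation is
\begin{equation}
C(t):=(A|A(t))=\frac1{d_p}\sum_i a_i\,\tr[\rho_iA(t)].
\label{eq:probe}
\end{equation}
In particular it is real. The data are the samples $c_k=C(k\Delta t)$ for
$0\le k\le K$.

\section{Spectral Measure and the Jacobi Matrix}
\label{sec:jacobi}

Let $\mathcal L=[H,\cdot\,]$, and let $\Pi_E$ be the spectral projectors of $H$.
The blocks $\Pi_EA\Pi_{E'}$ are mutually orthogonal and sum to $A$, and
$\mathcal L$ multiplies each by $E-E'$.
Adding the nonzero blocks that share a value of $E-E'$ and normalizing gives
\begin{equation}
A=\sum_{\nu=1}^s\sqrt{p_\nu}\,e_\nu,\qquad
\mathcal Le_\nu=\omega_\nu e_\nu,\qquad
(e_\nu|e_{\nu'})=\delta_{\nu\nu'},
\label{eq:decomp}
\end{equation}
with distinct real $\omega_\nu$ and positive $p_\nu$ of sum $1$.
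The spectral measure is $\mu=\sum_\nu p_\nu\delta_{\omega_\nu}$, and $\wm$ denotes
a bound on all $|\omega_\nu|$. Because $A(t)=e^{i\mathcal Lt}A$,
\begin{equation}
c_k=\sum_\nu p_\nu z_\nu^{\,k},\qquad z_\nu=e^{i\omega_\nu\Delta t},\qquad
c_{-k}=\overline{c_k}=c_k .
\label{eq:samples}
\end{equation}

For a Hermitian map $T$ and a unit vector $v_0$, the Lanczos recursion is
\begin{equation}
\alpha_n=(v_n|Tv_n),\qquad
\beta_{n+1}v_{n+1}=(T-\alpha_n)v_n-\beta_nv_{n-1}.
\label{eq:lanczos}
\end{equation}
Here $\beta_0v_{-1}=0$, and $\beta_{n+1}$ is the norm of the right-hand side.
The $m\times m$ Jacobi matrix has diagonal $\alpha_0,\dots,\alpha_{m-1}$ and
off-diagonal $\beta_1,\dots,\beta_{m-1}$.
The oracle matrix $\Jop$ comes from $(T,v_0)=(\mathcal L,A)$.
As in Ref.~\cite{qkl}, the Stieltjes/Lanczos procedure for the measure $\mu$ is
the same recursion with $T=\diag(\omega_\nu)$ and $v_0=(\sqrt{p_\nu})_\nu$.

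\section{Oracle-Free Reconstruction from a Minimum Principle}
\label{sec:exact}

\subsection{Filter power and spectral weight}

A filter is a complex polynomial $f(z)=\sum_{k=0}^Kf_kz^k$.
Its power is defined from the data, and Eq.~\eqref{eq:samples} evaluates it as
\begin{equation}
P(f):=\sum_{j,k=0}^K\overline{f_j}\,f_k\,c_{|k-j|}
=\sum_\nu p_\nu\,|f(z_\nu)|^2 .
\label{eq:power}
\end{equation}
For $\omega$ in the Nyquist band $B=(-\pi/\Delta t,\pi/\Delta t]$, put
\begin{equation}
\lambda(\omega):=\inf\bigl\{P(f)\;:\;\deg f\le K,\ \ f(e^{i\omega\Delta t})=1\bigr\}.
\label{eq:lambda}
\end{equation}
Our reconstruction assigns the weight $\lambda(\omega)$ to the frequency $\omega$.

\subsection{The oracle-free theorem}

Reference~\cite{qkl} states its theorem for a ``consistent exponential-analysis
method'' and leaves the method open. To cover this, call a finite sum
$\sum_jp'_jy_j^{\,k}$ with distinct nodes $y_j$ a \emph{fit} if it equals $c_k$ for
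$0\le k\le K$. Any $K+1$ nodes support a fit, so a method must select among fits.
Prony and pencil methods select a \emph{shortest} fit, one with the fewest terms,
where nodes and weights may be complex.
Non-negative least squares selects a \emph{positive} fit, with $|y_j|=1$ and
$p'_j>0$. The theorem treats both selections.

\begin{theorem}[Oracle-free Jacobi matrix]
\label{thm:exact}
Take any finite-dimensional $H$ and an infinite-temperature bath. Assume that
(a) $\wm\Delta t<\pi$, (b) $K\ge s$, and (c) the samples are exact.
\begin{itemize}
\item[(I)] $\lambda(\omega)=\mu(\{\omega\})$ for every $\omega\in B$.
\item[(II)] The Stieltjes/Lanczos procedure for the recovered measure returns
$\Jop$ for every $m\le s$.
\item[(III)] The construction uses probe preparation, free evolution, and probe
readout alone, and $H$ enters only through the samples.
\end{itemize}
Moreover, every positive fit is the sum in Eq.~\eqref{eq:samples}, and so is every
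shortest fit when $K+1\ge2s$.
\end{theorem}

The hypothesis $K+1\ge2s$ of Ref.~\cite{qkl} implies (b), so this contains
Theorem~3 of that paper, for qubit and qudit probes alike.

\paragraph{Sketch of the proof.}
A filter with unit gain at $\omega$ passes at least the weight located there.
It passes nothing more if it has a zero at every other atom. This is (I).
Claim (II) is Eq.~\eqref{eq:decomp} read in coordinates, and claim (III) is
Eq.~\eqref{eq:probe}. Appendix~\ref{app:exact} writes this out in full.

\section{Robustness to Finite Shots}
\label{sec:shots}

We now take $A=\sigma_p^\alpha$, so that each shot returns $\pm1$.
Following Ref.~\cite{qkl}, we suppose that the signal comes from a resolved measure
with known bounds. Its frequencies lie in $[-\wm,\wm]$ and are at least $q$ apart,
where $q\le2\wm$, and its weights are at least $\pmin$.
The sampling step is $\Delta t=\pi/(2\wm)$.

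\begin{theorem}[Sample complexity]
\label{thm:shots}
Let $0<\eta<1$, $0<\delta\le q\pmin/(16\wm)$, and $\Lambda=\ln(3/\delta)$.
The estimator of Appendix~\ref{app:shots} uses the times $\Delta t,\dots,K\Delta t$
and $N_{\mathrm{tot}}$ shots, where
\begin{equation}
K\le\frac{4\Lambda\wm}{q},\qquad
N_{\mathrm{tot}}\le\frac{9\Lambda\wm}{q\,\delta^2}\,\ln\frac{2K}{\eta}.
\label{eq:cost}
\end{equation}
With probability at least $1-\eta$ it returns exactly $s$ pairs
$(\hat\omega_\nu,\hat p_\nu)$, and they satisfy
\begin{equation}
|\hat\omega_\nu-\omega_\nu|\le\frac{4\wm\delta}{\pmin},\qquad
|\hat p_\nu-p_\nu|\le2\delta .
\label{eq:errors}
\end{equation}
\end{theorem}

Express frequencies in a fixed reference unit and choose
\[
\delta=\pmin\min\Bigl\{\frac{q}{16\wm},\ \frac{\varepsilon}{4\wm},\
\frac{\varepsilon}{2}\Bigr\}.
\]
Every frequency is then accurate to $\varepsilon$.
Since $s\le1/\pmin$, we also have $\|\hat p-p\|_2\le\|\hat p-p\|_1\le\varepsilon$.
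The cost is polynomial, which is Theorem~4 of Ref.~\cite{qkl}.
For $\varepsilon\le q/4$ it reads
\begin{equation}
N_{\mathrm{tot}}\le
\frac{36\,\Lambda\,\wm\max\{4\wm^2,1\}}{q\,\pmin^2\,\varepsilon^2}\,
\ln\frac{2K}{\eta}.
\end{equation}
Reference~\cite{qkl} obtains the power $q^{-1}$ for the frequencies alone and
$q^{-3}$ once the weights are included. The two extra powers are therefore
avoidable. Remark~\ref{rem:constants} recovers the explicit constant of that paper.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier proofs}

Table~\ref{tab:comparison} lists what each constructive proof of exact recovery
has to justify. The Toeplitz argument is the shortest earlier one that we know.
It identifies $s$ as a rank, shows that a kernel is spanned by
$\prod_\nu(z-z_\nu)$, and inverts a Vandermonde matrix.
The proof of claim (I) contains no statement about a rank, a kernel, or an inverse.
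In claim (II), a choice of basis replaces the moment matching and Favard's theorem
used in Ref.~\cite{qkl}.

\begin{table}[htbp]
\centering\small
\caption{Steps in three constructive proofs that the samples determine $\mu$.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
 & Hankel pencil~\cite{qkl,hua1990} & Toeplitz~\cite{cara1911,pisarenko1973,josz2019}
 & This paper\\
\midrule
Number of atoms & Sets the matrix size & Rank of a matrix & No step\\
Frequencies & Generalized eigenvalues & Roots of a null vector & No step\\
Weights & Vandermonde system & Vandermonde system & Eq.~\eqref{eq:lambda}\\
Samples & $2s$ & $s+1$ & $s+1$\\
\bottomrule
\end{tabular}
\end{table}

The ingredients are old, and our contribution to Theorem~\ref{thm:exact} is the
route through them. The inequality $\lambda(\omega)\ge\mu(\{\omega\})$ is standard.
Simon's review uses it to show that the Christoffel function of a compactly
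supported measure on the line tends to the point mass as the degree
grows~\cite[Theorem~9.7]{simon2008}.
We use the elementary fact that, for $s$ atoms, the limit is reached by degree $s$.
The count $s+1$ and the uniqueness of positive fits are
Carath\'eodory's~\cite{cara1911}, and Toeplitz positivity has been applied to
quantum response functions by Kemper, Yang, and Gull~\cite{kemper2024}.
The argument for shortest fits and the basis independence of the Lanczos recursion
are textbook facts.

For finite shots, Ref.~\cite{qkl} takes a quotient of two Fej\'er-filtered sums and
then solves a least-squares problem, with six lemmas and three propositions.
Analyses of the matrix pencil combine a Vandermonde condition number with matrix
perturbation theory~\cite{moitra2015}.
Appendix~\ref{app:shots} obtains detection, frequencies, and weights from the single
estimate~\eqref{eq:star}. It borrows three ideas.
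Thresholding a filtered spectrum and selecting its peaks is the method of Ding
\emph{et al.}~\cite{ding2024} and of the localized-kernel work of Mhaskar, Kitimoon,
and collaborators~\cite{kitimoon2025}, whose multivariate version also uses the
phase of a peak.
Reading a frequency from a one-step phase shift is used in Ref.~\cite{qkl} and in
sparse Fourier algorithms~\cite{hikp2012}.
The truncated cosine-power filter appears in the work of Ge, Tura, and
Cirac~\cite{ge2019}.

\subsection{Scope of the results}

Equation~\eqref{eq:lambda} is meant for exact data. Noise can make the form $P$
indefinite, which is why Theorem~\ref{thm:shots} uses a fixed filter.
The physical limitations described in Ref.~\cite{qkl} remain.
The recovered object is $\mu$ and not $H$, and $s$, $1/q$, and $1/\pmin$ can grow
exponentially with the size of the system.

\section{Conclusion}
\label{sec:conclusion}

The oracle-free theorem follows from the formula
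$\mu(\{\omega\})=\lambda(\omega)$ and from writing the Lanczos recursion in the
eigenbasis of $\mathcal L$. The finite-shot theorem follows from one uniform
estimate on a binomially filtered signal.
Neither proof needs to find the frequencies first and fit the weights afterward.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

For a finite set $Z\subset\mathbb C$ and a point $\zeta$, the polynomial
\[
f_{\zeta,Z}(z)=\prod_{y\in Z\setminus\{\zeta\}}\frac{z-y}{\zeta-y}
\]
equals $1$ at $\zeta$ and vanishes on $Z\setminus\{\zeta\}$.

\paragraph{Claim (I), the weight formula.}
Fix $\omega\in B$ and put $\zeta=e^{i\omega\Delta t}$.
By (a), $\zeta=z_\nu$ exactly when $\omega=\omega_\nu$.
For every filter with $f(\zeta)=1$, Eq.~\eqref{eq:power} therefore gives
\begin{equation}
P(f)=\mu(\{\omega\})+\sum_{\nu:\,z_\nu\ne\zeta}p_\nu|f(z_\nu)|^2
\ \ge\ \mu(\{\omega\}).
\label{eq:key}
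\end{equation}
Equality holds for $f=f_{\zeta,Z}$ with $Z=\{z_1,\dots,z_s\}$, whose degree is at
most $s\le K$. \qed

\paragraph{Claim (II), the Jacobi matrix.}
By Eq.~\eqref{eq:decomp}, the $e_\nu$ form an orthonormal basis of an
$\mathcal L$-invariant subspace containing $A$.
In this basis $\mathcal L$ is $\diag(\omega_\nu)$ and $A$ is $(\sqrt{p_\nu})_\nu$,
so the oracle recursion and the recursion for $\mu$ are the same computation.
It does not stop before $m=s$. Indeed, $\beta_nv_n=g(T)v_0$ for a polynomial $g$ of
degree $n$, and the components $g(\omega_\nu)\sqrt{p_\nu}$ cannot all vanish when
$n<s$. \qed

\paragraph{Claim (III), access.}
Each trace in Eq.~\eqref{eq:probe} is the mean probe readout after preparing
$\rho_i$ and evolving freely.
The function $\lambda$ is defined from $c_0,\dots,c_K$ and $\Delta t$, and the
recursion uses only $\lambda$. \qed

\paragraph{Independence of the method.}
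A positive fit defines a measure $\mu'$ on $B$ with the same real samples, hence
with the same form $P$. Equation~\eqref{eq:key} for $\mu'$ gives
$\mu'(\{\omega\})\le\lambda(\omega)=\mu(\{\omega\})$ for all $\omega\in B$.
Both measures have mass $c_0$, so they are equal.

A shortest fit has at most $s$ terms. Let $Z$ consist of its nodes and all the
$z_\nu$. For each $\nu$, the polynomial $f=f_{z_\nu,Z}$ has degree at most
$2s-1\le K$, so
\[
\sum_jp'_jf(y_j)=\sum_kf_kc_k=p_\nu .
\]
The left side is the weight of the fit at $z_\nu$.
These $s$ nonzero weights use up all of its terms. \qed

\begin{remark}[Finite evaluation]
By Eq.~\eqref{eq:key}, a minimizer at any one frequency vanishes at the nodes of all
other atoms. After one minimization, at most $K$ further frequencies remain to be
tested. Condition (b) can also be checked from the data. By Eq.~\eqref{eq:power},
it holds exactly when $P(f)=0$ for some nonzero filter.
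\end{remark}

\section{Construction of the Estimator and Proof of Theorem~\ref{thm:shots}}
\label{app:shots}

We use Hoeffding's inequality~\cite{hoeffding1963} in the following form.
If $S$ is a sum of $n$ independent random variables with values in $[-1,1]$, then
$\Pr[\,|S-\mathbb ES|\ge u\,]\le2e^{-u^2/(2n)}$ for every $u>0$.

Put $\theta_\nu=\omega_\nu\Delta t\in[-\pi/2,\pi/2]$ and $\gamma=q\Delta t\le\pi$.
The $\theta_\nu$ are at least $\gamma$ apart on the circle, and the hypothesis on
$\delta$ says that
\begin{equation}
2\pi\delta/\pmin\le\gamma/4,\qquad\text{so in particular}\quad\delta\le\pmin/8 .
\label{eq:small}
\end{equation}
Set
\[
\ell=\lceil16\Lambda/\gamma^2\rceil,\qquad
K=\lceil\sqrt{\ell\Lambda}\,\rceil,\qquad
M=\lceil\delta^{-2}\ln(2K/\eta)\rceil,\qquad
\phi_k=4^{-\ell}\binom{2\ell}{\ell+k},
\]
with $\phi_k=0$ for $|k|>\ell$.

\paragraph{The estimator.}
For $1\le k\le K$, take $M$ shots on each of $\rho_\pm$ at time $k\Delta t$, and let
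$\hat c_k$ be half the difference of the two sample means. Put $\hat c_0=1$ and
\[
F(w)=\sum_{|k|<K}\phi_k\,\hat c_{|k+1|}\,e^{-ikw},\qquad w\in[-\pi,\pi].
\]
Keep the values of $F$ whose modulus exceeds $\pmin/2$.
Place two of them in one group when their principal arguments differ by less than
$\gamma/2$. From each group take a value of largest modulus, and output its polar
form $\hat p\,e^{i\hat\omega\Delta t}$.

\paragraph{Step (i), shot noise and cost.}
By Eq.~\eqref{eq:probe}, $2M\hat c_k$ is a sum of $2M$ independent signs and has mean
$2Mc_k$. Hoeffding's inequality and a union bound give
\begin{equation}
|\hat c_k-c_k|\le\delta\qquad(0\le k\le K)
\label{eq:noise}
\end{equation}
except with probability at most $2Ke^{-M\delta^2}\le\eta$.
To count shots, note that $\delta\le1/8$ implies $x:=\Lambda\wm/q\ge3/2$. Hence
\[
K\le\frac{4\Lambda}{\gamma}+\frac{\gamma}{8}+1\le\frac{8x}{\pi}+1.4\le4x,
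\qquad M\le\frac98\,\delta^{-2}\ln\frac{2K}{\eta},
\]
and $N_{\mathrm{tot}}=2KM$ obeys Eq.~\eqref{eq:cost}.
The remaining steps use the data only through Eq.~\eqref{eq:noise}, so they also
apply when $\delta$ includes a deterministic modeling error.

\paragraph{Step (ii), the filtered signal.}
The binomial theorem gives $\sum_k\phi_ke^{ik\theta}=\cos^{2\ell}(\theta/2)=:\chi(\theta)$.
With Eq.~\eqref{eq:samples},
\begin{equation}
\sum_k\phi_k\,c_{k+1}\,e^{-ikw}=\sum_\nu p_\nu\,\chi(\theta_\nu-w)\,e^{i\theta_\nu}.
\label{eq:filter}
\end{equation}
The $\phi_k$ are the distribution of half the sum of $2\ell$ fair signs, so
Hoeffding's inequality gives $\sum_{|k|\ge K}\phi_k\le2e^{-K^2/\ell}\le2\delta/3$.
Since $|c_k|\le1$, the left side of Eq.~\eqref{eq:filter} is within
$\delta+2\delta/3$ of $F(w)$.

Label $w$ by an index $\nu$ for which $\theta_\nu$ is nearest to $w$ on the circle.
Every other atom is at distance at least $\gamma/2$ from $w$.
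Because $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, those atoms together contribute at
most $e^{-\ell\gamma^2/16}\le\delta/3$ to the right side. Therefore
\begin{equation}
\bigl|F(w)-p_\nu\,\chi(\theta_\nu-w)\,e^{i\theta_\nu}\bigr|\le2\delta,
\qquad 0\le\chi\le\chi(0)=1 .
\label{eq:star}
\end{equation}
Thus $F$ stays within $2\delta$ of the spokes joining $0$ to the points
$p_\nu e^{i\theta_\nu}$, and it comes within $2\delta$ of every tip.

\paragraph{Step (iii), reading off the tips.}
Let $F(w)$ be a kept value with label $\nu$.
The disk of radius $2\delta$ about it misses the origin and, by
Eq.~\eqref{eq:star}, meets the ray of angle $\theta_\nu$. Hence
\begin{equation}
|\arg F(w)-\theta_\nu|\le\arcsin\frac{2\delta}{|F(w)|}
\le\frac{\pi\delta}{|F(w)|}<\frac{2\pi\delta}{\pmin}\le\frac\gamma4 .
\label{eq:angle}
\end{equation}
Arguments of kept values therefore differ by less than $\gamma/2$ when the labels
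agree, and by more than $\gamma/2$ otherwise. So the groups are the label classes.
Every label occurs, since $|F(\theta_\nu)|\ge p_\nu-2\delta\ge3\pmin/4$.

By Eq.~\eqref{eq:star}, no value with label $\nu$ has modulus above $p_\nu+2\delta$.
The largest modulus in the group, which exists because the image of $F$ is compact,
is thus within $2\delta$ of $p_\nu$.
Dividing Eq.~\eqref{eq:angle} by $\Delta t$ gives the frequency bound in
Eq.~\eqref{eq:errors}. \qed

\begin{remark}[The original constants]
\label{rem:constants}
Reference~\cite{qkl} takes $\varepsilon<1$ and
$\delta=q\pmin\varepsilon/(147\Gamma\wm)$, where
$\Gamma=e\,m_F+4(1+\ln s)+1$ and $m_F=\lceil\frac12\ln(1/\delta)\rceil$.
Its record has $N_t\ge4(\Gamma-1)\wm/q$ steps.
This $\delta$ is admissible in Theorem~\ref{thm:shots}, and
$\Lambda\le\ln3+2m_F\le2(\Gamma-1)/e$. Hence $K\le N_t$ and
\[
N_{\mathrm{tot}}\le
\frac{1.5\times10^5\,\Gamma^3\wm^3}{q^3\,\pmin^2\,\varepsilon^2}\,
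\ln\frac{2N_t}{\eta},
\]
which is below the bound stated there with constant $1.8\times10^5$.
The weights satisfy $\|\hat p-p\|_2\le2\delta/\pmin\le\varepsilon$.
The frequency bound in Eq.~\eqref{eq:errors} is one quarter of the bound
$16\wm\delta/\pmin$ proved there, so it is at most $\varepsilon$ whenever that one is.
\end{remark}

\end{document}
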